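# Head Collapse and Global Convergence in Large-Scale Transformers with Weight Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field theory describes a trained Transformer as a continuum of attention heads, and derives global convergence by assuming that this continuum stays bounded and spread out. We determine where the heads actually end up. We study deep softmax Transformers with separate query, key, value and output matrices, trained by gradient flow with weight decay on any bounded data distribution. From Gaussian initialization the flow converges, and in a wide network the query and key matrices of all but a vanishing fraction of the heads return to the center of the decay. Under ordinary weight decay they become exactly zero, so almost all heads can be removed without changing the function. If the decay of these matrices is instead centered at Gaussian points, the same mechanism keeps the heads spread out. For wide Pre-LN Transformers of any depth with a mean read-out, we deduce that the population risk converges to within any given tolerance of its minimum when the decay is small. We assume nothing about the trajectory, the initial loss or the variance of the initialization.

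## 1 Introduction

Large Transformers are easy to train, and yet most of their attention heads can often be deleted afterwards [18, 24]. Mean-field theory addresses the first observation by replacing the heads of each layer with a probability distribution.

Gao et al. [9] constructed this limit for deep Transformers trained with weight decay $\lambda$. They bound the limiting risk by a multiple of $\lambda$ under three hypotheses: the flow converges, the weights stay uniformly bounded, and the limiting distribution has a large support. They leave these hypotheses unverified and conjecture the last one. Its literal product form cannot hold for units that are linear in their outer weights, because stationarity with $\lambda>0$ determines the outer weights from the inner ones. The substantive question is whether the *inner* weights, here the queries and keys, remain spread out.

Later work has not answered this question. Barboni et al. [4] prove convergence of deep Transformers on finite samples when the initial loss is small. Petit, Poon and Peyré [20] treat one attention layer and assume that the flow converges. Herty and Liu [11] prove global convergence for one layer and local convergence for deep models, and list the gap as a central open problem.

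Moreover, [4, 9, 20] replace the four matrices of a head by the two products $W_K^\top W_Q$ and $W_OW_V$. We keep all four. The long-time distribution of the queries and keys can then be identified exactly, and it does not depend on the data.

### 1.1 Our contribution

Consider $L$ layers with $M$ heads each.

i. **The heads return to the center of the decay (Theorem 3.1).** At the limit of gradient flow, the fraction of heads whose query and key matrices lie away from their center is at most a negative power of $M$. This holds for every bounded data distribution, every $\lambda>0$, and depths up to a small power of $M$. On a finite sample, the number of exceptions per layer is bounded independently of $M$, $L$ and $\lambda$.

ii. **Ordinary weight decay prunes heads exactly (Theorem 3.2).** Almost all heads have $W_K=W_Q=0$. If the inner weights are bounded, then for any shape at most $O((ML)^{2/3})$ heads survive, and each survivor has $\|W_OW_V\|\gtrsim(ML)^{1/3}$. A large network with uniformly bounded weights therefore has only uniform attention at a local minimum.

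iii. **Random centers give global convergence (Theorems 4.1 and 4.2).** With Gaussian centers, the limit of a wide Pre-LN Transformer has population risk at most that of any one-layer attention model, plus $\lambda+o(1)$ times that model's variation norm. On $m$ training sequences, $O(m)$ heads per layer suffice for *every* second-order stationary point to have excess loss $O(\lambda^2)$, at every depth.

The proofs rest on two facts. First, a head away from its center is a strict saddle of its own potential, by Euler's identity in $(W_O,W_V)$. Second, the rest of the network can stabilize only a few such heads. The first fact fails once the matrices are merged, and so does the collapse (Proposition 3.2).

**Additional related works.** These are discussed in Appendix B.

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_{\rm col}$ for the largest column norm. The vectors $e_k$ form the standard basis, and $\mathbf 1$ is the all-ones vector. Throughout, $n=ML$ is the total number of heads.

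## 2 Transformer model

### 2.1 Data setting

A sample is a pair $(H,y)\sim\mu$, where $H\in\mathbb R^{D\times(N+1)}$ has tokens $H_1,\dots,H_{N+1}$ and $y\in\mathbb R$. The law $\mu$ may be a population or an empirical distribution, and the labels may be noisy. The risk of a predictor is $R(F)=\frac12\mathbb E(F(H)-y)^2$. Its minimum over all measurable $F$ is $R^*$.

### 2.2 Model

A head has parameters $\theta=(W_O,W_V,\omega)$ with $\omega=(W_K,W_Q)$, where $W_K,W_Q,W_V,W_O^\top\in\mathbb R^{s\times D}$. We put $V=W_OW_V$ and $P=\dim\omega=2sD$. For $X=(x_1,\dots,x_{N+1})$, define
$$
\Phi(X,\omega)=X\,\mathrm{softmax}(S),\qquad S_{ki}=\langle J^kW_Kx_k,\;J^iW_Qx_i\rangle ,
$$
with the softmax taken in each column. Here $J$ is a fixed orthogonal matrix. The choice $J=I$ gives plain attention, and a block rotation gives rotary encoding [23].

The normalization $\mathsf N$ is either the identity or the column-wise layer normalization
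$$
\mathrm{LN}(z)=\frac{\Pi z}{\sqrt{\varepsilon_0+\|\Pi z\|^2}},\qquad \Pi=I-\mathbf 1\mathbf 1^\top/D,\quad \varepsilon_0>0 .
$$
A feed-forward unit has parameters $w=(W_1,W_2)$ with $W_1,W_2^\top\in\mathbb R^{s\times D}$. The two encoders are
$$
f(Z,\theta)=W_OW_V\,\Phi(\mathsf N(Z),\omega),\qquad h(Z,w)=W_2\,\sigma(W_1\mathsf N(Z)).
$$
Starting from $Z_0=H$, the network computes, for $l=1,\dots,L$,
$$
Z_{l-1/2}=Z_{l-1}+\frac1n\sum_{j=1}^Mf(Z_{l-1},\theta_{lj}),\qquad
Z_l=Z_{l-1/2}+\frac1n\sum_{j=1}^Mh(Z_{l-1/2},w_{lj}).
$$
Its prediction is $F_\Theta(H)=u^\top Z_Le_{N+1}$, where $u$ is a fixed unit vector and $\Theta$ collects all parameters. This is the model of [9] before its matrices are merged, up to a factor $2$ in the residual step and the optional $\mathsf N$ and $J$.

### 2.3 Gradient flow

Each head has a *center* $\bar\omega_{lj}\in\mathbb R^P$. Let $\bar\Theta$ contain the centers in the query and key coordinates, and zeros elsewhere. For $\lambda>0$, all parameters are trained by
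$$
Q(\Theta)=R(F_\Theta)+\frac{\lambda}{2n}\|\Theta-\bar\Theta\|^2,\qquad \frac{d\Theta^{(\tau)}}{d\tau}=-n\nabla Q(\Theta^{(\tau)}). \tag{2.1}
$$

We are mainly interested in two choices.

- *Ordinary decay* has $\bar\Theta=0$.
- *Randomly centered decay* has independent centers with law $\mathcal N(0,\varsigma^2I_P)$, drawn once.

*Gaussian initialization* means that $\Theta^{(0)}-\bar\Theta$ has i.i.d. $\mathcal N(0,\varsigma_0^2)$ entries, independent of the centers. The numbers $\varsigma,\varsigma_0>0$ are arbitrary. For small $\varsigma_0$, randomly centered decay essentially pulls the queries and keys toward their initial values, as in [14, 16].

## 3 The long-time distribution of attention heads

### 3.1 Assumptions

**Assumption 1 (Bounded data).** On the support of $\mu$, we have $\|H\|_{\rm col}\le B$ and $|y|\le B$.

**Assumption 2 (Activation).** The function $\sigma$ is real analytic, and $\sigma'$ and $\sigma''$ are bounded.

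**Remark.** Assumption 2 covers GELU, SiLU and tanh, as well as attention-only networks ($\sigma=0$). Both assumptions are in force throughout.

### 3.2 Stable points and gradient flow

We call $\Theta$ *stable* if $\nabla Q(\Theta)=0$ and $\nabla^2Q(\Theta)\succeq0$. Every local minimum is stable. We call $\Theta$ *$A$-bounded* if $\|\Theta\|^2\le A^2n$. This bounds an average, and allows single weights of order $\sqrt n$.

Positive constants $C,c$ may depend on $D,N,s,B,\sigma,\varepsilon_0,\lambda$ and $A$. They never depend on $M$ or $L$.

**Proposition 3.1 (Convergence to a stable point).** For any centers, the flow (2.1) converges from every initial point, and its limit is stable for Lebesgue-almost every initial point. For either choice of centers in Section 2.3 and Gaussian initialization, there is an $A$, independent of $M$ and $L$, such that the limit is an $A$-bounded stable point with probability at least $1-e^{-n}$.

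It therefore suffices to describe such points. Regard the loss $\frac12(F_\Theta-y)^2$ of one sample as a function of the state $Z_{l-1/2}$. Let $p_l$ and $\mathcal H_l$ be its gradient and Hessian at that state. Define
$$
\Gamma=2+\max_l\sup_{\mathrm{supp}\,\mu}\big(\|p_l\|+\|\mathcal H_l\|_{\rm op}\big),\qquad \Lambda=\log(n\Gamma).
$$
We do not assume that the sensitivity $\Gamma$ is bounded. Lemma C.1 shows that $\Lambda\le CL\log(2n)$ at every $A$-bounded point. We also define
$$
G_l(\omega)=\mathbb E\big[p_l\,\Phi(\mathsf N(Z_{l-1}),\omega)^\top\big]\in\mathbb R^{D\times D}.
$$
To first order, a new head with parameters $(V,\omega)$ changes the risk by $\langle G_l(\omega),V\rangle/n$. So $\|G_l(\omega)\|_{\rm op}\le\lambda$ says that no value matrix gains more from the pattern $\omega$ than it pays in weight decay.

### 3.3 Collapse of attention heads

We say that head $(l,j)$ is *at rest* if
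$$
\|\omega_{lj}-\bar\omega_{lj}\|\le 1/n\qquad\text{and}\qquad\|G_l(\omega_{lj})\|_{\rm op}\le\lambda+1/n .
$$

**Theorem 3.1 (Almost every head returns to its center).** Let the centers be arbitrary, and let $\Theta$ be an $A$-bounded stable point.

i. For every $r\ge1$ and every layer, at most $C(r^2\Lambda)^P$ of the heads with $\|\omega_{lj}\|\le r$ are not at rest.

ii. The fraction of all heads that are not at rest is at most $C(\Lambda^P/M)^{1/(P+1)}$.

iii. If $H$ takes $m$ values, then in each layer all but at most $mD(N+1)$ heads satisfy $\omega_{lj}=\bar\omega_{lj}$ and $\|G_l(\bar\omega_{lj})\|_{\rm op}\le\lambda$. This part does not need $A$-boundedness.

Suppose that $M/(L\log 2n)^P\to\infty$. By (ii), the bounded Lipschitz distance between the empirical law of the $\omega_{lj}$ and that of the centers tends to zero. The limiting law of the queries and keys is thus the law of the centers, whatever the task and however small the fixed $\lambda$.

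Under ordinary decay the collapse is exact. Call a head *active* if $\omega_{lj}\ne0$. An inactive head attends uniformly to all tokens.

**Theorem 3.2 (Exact pruning and a gap).** Let $\bar\Theta=0$, and let $\Theta$ be an $A$-bounded stable point.

i. The three bounds of Theorem 3.1 hold for the active heads.

ii. Every active head has $\|V_{lj}\|\ge c\,(n/\Gamma^2)^{1/3}$. Hence the whole network has at most $C(n\Gamma)^{2/3}$ active heads.

For fixed depth and fixed $r$, only polylogarithmically many heads have $0<\|\omega_{lj}\|\le r$. The exponents in (ii) do not depend on the dimension, and (ii) applies to every shape, including $M=1$. By Lemma C.1, $\Gamma=O(1)$ whenever the $\omega_{lj}$ and $W_{1,lj}$ are uniformly bounded.

**Corollary 3.1.** In the setting of Theorem 3.2, the following hold.

i. The inactive heads of each layer can be replaced by $\lceil D/s\rceil$ heads without changing $F_\Theta$.

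ii. For every $r$ there is an $n_0$ with this property: if $ML\ge n_0$ and all $\|\theta_{lj}\|,\|w_{lj}\|\le r$, then no head is active.

iii. If making all heads uniform changes the prediction by at least $\delta$ on some input in the support, then $\max_{l,j}\|V_{lj}\|\ge c\,\delta\,(M/\Lambda^P)^{1/(P+1)}$.

So for four-matrix attention, the analogue of the support hypothesis of [9] fails, and the analogue of its boundedness hypothesis forces uniform attention. The next example shows that the factorization is responsible.

**Proposition 3.2 (Merging the matrices changes the answer).** Take $D=s=N=L=1$, $\mathsf N=\mathrm{id}$, $J=u=1$, $\sigma=0$, the single sample $H=(-1,1)$, $y=2$, and ordinary decay with $\lambda<1$. Every stable point has at most two active heads. If instead $V$ and $W=W_K^\top W_Q$ are trained and penalized directly, every stable point has $W_j\neq0$ for all $M$ heads.

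## 4 Global convergence of gradient flow

Each head at rest certifies that its own attention pattern offers no worthwhile descent direction. Under ordinary decay, these certificates all concern the uniform pattern. With random centers they cover the space of patterns.

### 4.1 Additional assumptions

**Assumption 3 (Pre-LN with mean read-out).** We have $\mathsf N=\mathrm{LN}$, $u=\mathbf 1/\sqrt D$, and $\mathbf 1^\top H_{N+1}=0$.

Let $\phi(H,\omega)=\Phi(\mathrm{LN}(H),\omega)e_{N+1}$. A *one-layer predictor* is a finite sum
$$
F^*(H)=\sum_kb_k^\top\phi(H,\omega_k^*),\qquad\text{with variation norm }\ \|F^*\|_1=\sum_k\|b_k\|.
$$

**Assumption 4 (Universality).** One-layer predictors are dense among the square-integrable functions of $H$.

**Remark.** Appendix G verifies Assumption 4 for centered inputs that end in a read-out token. It holds for finite vocabularies with positional encodings. With rotary encoding and $s\ge N$, it holds for every bounded law of the other tokens.

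### 4.2 Global convergence result

Put
$$
\epsilon_{M,L}=\Big(\frac{(L^2\log 2n)^P}{M}\Big)^{\frac1{P(P+1)}} .
$$

**Theorem 4.1 (All bounded stable points are good).** Suppose that Assumption 3 holds and the decay is randomly centered. Fix $A$ and $r_0\ge1$, and let the constants also depend on $r_0$ and $\varsigma$. If $\epsilon_{M,L}\le c$, then with probability at least $1-e^{-\sqrt M}$ over the centers, every $A$-bounded stable point satisfies
$$
R(F_\Theta)\le R(F^*)+\big(\lambda+C\epsilon_{M,L}\big)\|F^*\|_1
$$
for every one-layer predictor with $\max_k\|\omega_k^*\|\le r_0$.

The coefficient of $\lambda$ depends only on $F^*$. In [9, Theorem 4.1] it depends on an assumed bound for the trained weights, which may grow as $\lambda\to0$.

**Corollary 4.1 (Global convergence).** Suppose that Assumptions 3 and 4 hold, with randomly centered decay and Gaussian initialization. For every $\epsilon>0$ there is a $\lambda_0>0$ with the following property. For each $\lambda\in(0,\lambda_0]$ there is a $K_0$ such that, whenever $M\ge K_0(L^2\log 2n)^P$,
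$$
\lim_{\tau\to\infty}R(F_{\Theta^{(\tau)}})\le R^*+\epsilon
$$
with probability at least $1-2e^{-\sqrt M}$.

On a finite sample, the required width is linear in the sample size and independent of the depth. The coordinate read-out of [9] is also allowed.

**Theorem 4.2 (Finite samples).** Suppose that $H$ takes $m$ values, $\mathsf N=\mathrm{LN}$, $u^\top\mathbf 1\neq0$, and Assumption 4 holds. Let the decay be randomly centered, and let $M\ge M_0:=mD(N+1)+m$. Almost surely, every stable point satisfies
$$
R(F_\Theta)\le R^*+C_*\lambda^2 .
$$
The finite constant $C_*$ depends on the first $M_0$ centers of layer 1, but not on $M$, $L$, $\lambda$ or the labels. In particular, the limit of gradient flow satisfies this bound from almost every initial point.

Both theorems are false for ordinary decay.

**Proposition 4.1 (Spurious minima at every size).** Suppose that Assumption 3 holds, $\sigma(0)=0$, $\bar\Theta=0$ and $\mathbb E[y\,\mathrm{LN}(H)]=0$. Then for all $M$, $L$ and $\lambda>0$, the point $\Theta=0$ is a strict local minimum with risk $\frac12\mathbb Ey^2$.

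For example, let $v_1,v_2,v_3$ be orthonormal and orthogonal to $\mathbf 1$. Take $J=I$, $H=(b_1v_1,b_2v_2,v_3)$ and $y=b_1b_2$, with independent uniform signs $b_1,b_2$. Assumption 4 holds and $R^*=0$, but this local minimum has risk $1/2$.

## 5 Proof ideas of main theorems

**Idea for Theorems 3.1 and 3.2.** Two identical heads can be merged into one. The penalty on $(W_O,W_V)$ stays the same, since it is linear in the size of $V$, while one copy of the penalty on $\omega$ is saved. The infinitesimal form of this observation is that a displaced head has a direction of negative curvature when the rest of the network is linearized.

The remaining part of the Hessian sees only the total change in the output of the layer. Heads depend analytically on $\omega$, so their output changes lie exponentially close to a space of low dimension. If many heads have negative curvature, some combination of their directions leaves the output almost unchanged, which contradicts stability. The exponential accuracy is why $\Gamma$ enters only through its logarithm.

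**Idea for Theorem 4.1.** Near every attention pattern there are more centers than there are exceptional heads, so one of the corresponding heads is at rest. Layer normalization ignores the direction $\mathbf 1$, so whatever the first layer writes in that direction reaches the output unchanged. The certificates therefore say that the residual is almost uncorrelated with every one-layer predictor. Convexity of the risk in $F$ finishes the proof.

## 6 Conclusion

In a wide four-matrix Transformer, the center of the weight decay determines the limiting distribution of the queries and keys. A common center leaves few active heads, and random centers yield global convergence.

The results have limits. Time tends to infinity before the size does, and we give no convergence time. The unconditional population bounds need the width to be a large power of the depth. Section 4 changes the regularizer, uses a linear read-out without a final normalization, and bounds the risk rather than $Q$. It remains open how fast the heads collapse, whether the exponent $2/3$ is sharp, and what happens under AdamW.

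## References

[1] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.

[2] J. L. Ba, J. R. Kiros, G. E. Hinton. Layer normalization. arXiv:1607.06450.

[3] F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.

[4] R. Barboni, M. V. de Hoop, T. Furuya, G. Peyré. Training infinitely deep and wide Transformers. arXiv:2605.17660.

[5] X. Chen, F. Xu, Y. Ye. Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. *SIAM J. Sci. Comput.*, 2010.

[6] L. Chizat. The hidden width of deep ResNets: tight error bounds and phase diagram. arXiv:2509.10167.

[7] L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.

[8] K. Fukumizu, S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 2000.

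[9] C. Gao, Y. Cao, Z. Li, Y. He, M. Wang, H. Liu, J. M. Klusowski, J. Fan. Global convergence in training large-scale Transformers. *NeurIPS*, 2024.

[10] B. D. Haeffele, R. Vidal. Global optimality in neural network training. *CVPR*, 2017.

[11] M. Herty, H. Liu. A mean-field theory of Transformers: well-posedness of the coupled data–parameter dynamics and global convergence of training. arXiv:2608.25055.

[12] P. D. Hoff. Lasso, fractional norm and structured sparse estimation using a Hadamard product parametrization. *Comput. Statist. Data Anal.*, 2017.

[13] S. Kobayashi, Y. Akram, J. von Oswald. Weight decay induces low-rank attention layers. *NeurIPS*, 2024.

[14] S. Kumar, H. Marklund, B. Van Roy. Maintaining plasticity in continual learning via regenerative regularization. arXiv:2308.11958.

[15] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.

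[16] X. Li, Y. Grandvalet, F. Davoine. Explicit inductive bias for transfer learning with convolutional networks. *ICML*, 2018.

[17] S. Liang, R. Sun, R. Srikant. Revisiting landscape analysis in deep neural networks: eliminating decreasing paths to infinity. arXiv:1912.13472.

[18] P. Michel, O. Levy, G. Neubig. Are sixteen heads really better than one? *NeurIPS*, 2019.

[19] Q. Nguyen, M. C. Mukkamala, M. Hein. On the loss landscape of a class of deep neural networks with no bad local valleys. *ICLR*, 2019.

[20] R. Petit, C. Poon, G. Peyré. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.

[21] K. Pieper, A. Petrosyan. Nonconvex regularization for sparse neural networks. *Appl. Comput. Harmon. Anal.*, 2022.

[22] O. Shamir. Are ResNets provably better than linear predictors? *NeurIPS*, 2018.

[23] J. Su et al. RoFormer: enhanced Transformer with rotary position embedding. arXiv:2104.09864.

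[24] E. Voita, D. Talbot, F. Moiseev, R. Sennrich, I. Titov. Analyzing multi-head self-attention: specialized heads do the heavy lifting, the rest can be pruned. *ACL*, 2019.

[25] L. Wu, D. Wang, Q. Liu. Splitting steepest descent for growing neural architectures. *NeurIPS*, 2019.

## A Overview of Appendix

Appendix B discusses related work. Appendix C states four lemmas, which are proved in Appendix F. Appendices D and E prove the results of Sections 3 and 4. Appendix G verifies Assumption 4.

## B Additional related work

**Mean-field training.** The use of homogeneity and a large support to certify optimality goes back to [7]. We take the model, its scaling and the focus on partial homogeneity from [9]. Sharp finite-time approximation bounds for deep residual networks are proved in [6]. Our arguments work directly with the finite network.

**Sparsity from weight decay.** The closest work to Theorem 3.2 is [13]. It shows that weight decay acts as a nuclear norm penalty on each of the two products in a head, and so promotes low rank. Our result concerns the number of heads, and comes from the interaction between the two products. Product parametrizations are known to induce sparsity [12]. Second-order conditions give gaps and support bounds for $\ell_p$ regression [5], and nonconvex penalties give finitely supported local minima for shallow networks [21]. Theorem 3.2(ii) is an analogue of the gap in [5].

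**Landscapes.** An unused unit serves as an optimality certificate in [10]. In [17], generic regularization coefficients force such a unit to exist for squared ReLU networks on finite data. Splitting the Hessian into single-unit blocks and an interaction term, as in (C.1), follows [8, 25]. Comparison in variation norm follows [3]. Deep networks are compared with shallow ones in [22], and direct connections to the output are used in [19]. In our setting that connection comes from the standard shift invariance of layer normalization [2].

## C Proof setup

### C.1 Additional technical notations

Fix $\Theta$ and a layer $l$, and drop the index $l$. Put $X=\mathsf N(Z_{l-1})$. With the function $G$ held fixed, the *potential* of head $j$ is
$$
U_j(\theta)=\langle G(\omega),W_OW_V\rangle+\frac\lambda2\big(\|W_O\|^2+\|W_V\|^2+\|\omega-\bar\omega_j\|^2\big).
$$
Its derivatives are evaluated at $\theta_j$ unless stated otherwise.

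Perturb the heads of this layer in directions $\xi=(\xi_j)_j$, and let $\psi_j=\partial_\theta f(Z_{l-1},\theta_j)[\xi_j]$. The input of the layer does not change, and its output is additive over the heads. The chain rule gives $n\nabla_{\theta_j}Q=\nabla U_j$ and
$$
n\,\nabla^2Q[\xi,\xi]=\sum_j\nabla^2U_j[\xi_j,\xi_j]+\frac1n\,\mathbb E\,\mathcal H\Big[\sum_j\psi_j,\sum_j\psi_j\Big]. \tag{C.1}
$$

At an $A$-bounded point, Lemma C.1 gives $\|X\|_{\rm col}\le C$. Consider functions of $X$ on this bounded set, with the supremum norm. Let $\mathcal F_r$ be the closed convex hull of the functions
$$
T\Phi(\cdot,\omega),\qquad T\,\partial_\omega\Phi(\cdot,\omega)[\zeta],\qquad T\,\partial^2_\omega\Phi(\cdot,\omega)[\zeta,\zeta],
$$
where $T\in\mathbb R^{D\times D}$, $\|T\|\le1$, $\|\omega\|\le r$ and $\|\zeta\|=1$.

### C.2 Useful technical lemmas

**Lemma C.1 (State and sensitivity bounds).** If $\Theta$ is $A$-bounded, then all hidden states have norm at most $C$, and $\log\Gamma\le CL\log(2n)$. If moreover all $\|\omega_{lj}\|,\|W_{1,lj}\|\le r$, then $\log\Gamma\le C(1+r^4)$.

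**Lemma C.2 (Low-dimensional approximation).** For $r\ge1$ and $0<\epsilon\le1/2$, there is a linear space $\mathcal E$ of dimension at most $C(r^2\log(r/\epsilon))^P$ such that every element of $\mathcal F_r$ is within $\epsilon$ of $\mathcal E$.

**Lemma C.3 (Few heads have negative curvature).** Let $\Theta$ be stable. Let $\mathcal I$ be a set of heads in one layer, with directions $\xi_j$ such that $\nabla^2U_j[\xi_j,\xi_j]<0$ for $j\in\mathcal I$.

a. The functions $(\psi_j)_{j\in\mathcal I}$ are linearly independent on the support of $H$.

b. Suppose also that $\Theta$ is $A$-bounded, $r\ge1$ and $\eta\in(0,1]$. If $\psi_j\in\mathcal F_r$ and $\nabla^2U_j[\xi_j,\xi_j]\le-\eta$ for all $j\in\mathcal I$, then $|\mathcal I|\le C(r^2\log(r\Gamma/\eta))^P$.

**Lemma C.4 (A displaced head has negative curvature).** If $\nabla U_j=0$ and $\nabla^2U_j\succeq-\eta I$ for some $\eta\ge0$, then
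$$
\|G(\omega_j)\|_{\rm op}\le\lambda+\eta,\qquad 4\lambda^2\|\omega_j-\bar\omega_j\|^2\le\eta\,\big(\eta+\|\nabla^2U_j\|_{\rm op}\big)\|\theta_j\|^2 .
$$

## D Proofs of main results in Section 3

### D.1 Proof of Proposition 3.1

The loss is jointly real analytic in $(\Theta,H,y)$, and $\mu$ has compact support. Hence $Q$ is real analytic. It is also coercive and nonincreasing along the flow, so every trajectory is global and bounded. By Łojasiewicz's theorem, a bounded trajectory of an analytic gradient flow converges to a critical point (see [1]).

We use [15, Theorem 2]: if a $C^1$ self-map of Euclidean space has an everywhere invertible differential, then only a null set of points converges under iteration to a fixed point whose differential has an eigenvalue of modulus greater than $1$. The time-one map of (2.1) has an invertible differential, which equals $\exp(-n\nabla^2Q)$ at a critical point. So the limit is stable for almost every initial point.

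Under Gaussian initialization, $\Theta^{(0)}$ has a density given the centers. A chi-square tail bound gives an $A_0$ such that $\|\Theta^{(0)}\|^2+\|\bar\Theta\|^2\le A_0^2n$ with probability at least $1-e^{-n}$. On this event, Lemma C.1 bounds $Q(\Theta^{(0)})$ independently of $M$ and $L$. The claim follows from
$$
\|\Theta^{(\infty)}-\bar\Theta\|^2\le 2n\,Q(\Theta^{(0)})/\lambda.\qquad\square
$$

### D.2 Proof of Theorem 3.1

**Step I: A head that is not at rest has negative curvature.** The scores are quadratic in $\omega$, and the softmax has bounded derivatives. Thus $\|\partial_\omega\Phi\|\le C\|\omega\|$ and $\|\partial_\omega^2\Phi\|\le C(1+\|\omega\|^2)$. Since $\|\theta_j\|^2\le A^2n$,
$$
\|\nabla^2U_j\|_{\rm op}\le C\Gamma(1+\|\theta_j\|^4)\le C\Gamma n^2 .
$$
Take $\eta=c/(\Gamma n^5)$ with $c$ small. By Lemma C.4, a head with $\nabla^2U_j\succeq-\eta I$ is at rest. So each head that is not at rest has a unit direction $\xi_j=(\dot W_O,\dot W_V,\dot\omega)$ with $\nabla^2U_j[\xi_j,\xi_j]<-\eta$.

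**Step II: Count the heads with $\|\omega_j\|\le r$.** We may assume $r\le\max\{1,A\sqrt n\}$, since a larger $r$ includes no further heads. We have
$$
\psi_j=(\dot W_OW_V+W_O\dot W_V)\,\Phi(X,\omega_j)+V_j\,\partial_\omega\Phi(X,\omega_j)[\dot\omega]\ \in\ Cn\,\mathcal F_r .
$$
Apply Lemma C.3(b) to the directions $\xi_j/(Cn)$, whose curvature is at most $-c/(\Gamma n^7)$. The logarithm in that lemma is at most $C\Lambda$. This proves (i).

**Step III: Count all heads.** At most $A^2n/r^2$ heads in the network have $\|\omega_{lj}\|>r$. So the fraction not at rest is at most
$$
C(r^2\Lambda)^P/M+A^2/r^2 .
$$
If $M\ge\Lambda^P$, the choice $r^2=(M/\Lambda^P)^{1/(P+1)}$ gives (ii). Otherwise (ii) is trivial.

**Step IV: Finite samples.** Functions from $m$ inputs to $\mathbb R^{D\times(N+1)}$ form a space of dimension $mD(N+1)$. By Lemma C.3(a), all but that many heads of the layer have $\nabla^2U_j\succeq0$. Lemma C.4 with $\eta=0$ gives (iii). $\square$

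### D.3 Proof of Theorem 3.2

To treat arbitrarily small nonzero $\omega$, we need a direction whose curvature does not vanish with $\omega$.

**Step I: Restrict the potential to a plane.** Fix an active head and drop its index. Put $v=\|V\|$, $\gamma=\|\omega\|^2>0$, and
$$
\nu=(W_O,W_V,0),\qquad d=(0,0,\omega),\qquad \varphi(t)=\mathbb E\langle p,\,VX\,\mathrm{softmax}(tS)\rangle .
$$
Since $\|S\|\le C\gamma$, there is a constant $C_1$ with $|\varphi'(1)|\le C_1\Gamma v\gamma$ and $|\varphi''(1)|\le C_1\Gamma v\gamma^2$. We have
$$
U(\theta+\alpha\nu+\beta d)=(1+\alpha)^2\Big[\varphi\big((1+\beta)^2\big)+\frac\lambda2\|\nu\|^2\Big]+\frac\lambda2(1+\beta)^2\gamma .
$$
Stationarity says that the bracket vanishes at $\beta=0$, and that $2\varphi'(1)=-\lambda\gamma$. In particular $v>0$, and
$$
\kappa:=\frac{\lambda}{2C_1\Gamma v}\le1 .
$$
At $\alpha=\beta=0$, the second derivatives are $\partial_{\alpha\alpha}U=0$, $\partial_{\alpha\beta}U=-2\lambda\gamma$ and $\partial_{\beta\beta}U=4\varphi''(1)$. Hence the direction $\xi=\nu+(\kappa/\gamma)d$ satisfies
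$$
\nabla^2U[\xi,\xi]\le-4\lambda\kappa+4C_1\Gamma v\kappa^2=-\frac{\lambda^2}{C_1\Gamma v}. \tag{D.1}
$$
The corresponding change of output is
$$
\psi=2V\Phi(X,\omega)+\kappa\gamma^{-1}V\,\partial_\omega\Phi(X,\omega)[\omega].
$$

**Step II: Prove the gap.** We have $\partial_\omega\Phi[\omega]=2X\,\partial\,\mathrm{softmax}(S)[S]$, which has norm at most $C\gamma$. Thus $\|\psi\|\le Cv$. Perturbing only this head in (C.1) gives
$$
0\le-\frac{\lambda^2}{C_1\Gamma v}+\frac{C\Gamma v^2}{n}.
$$
So $v^3\ge cn/\Gamma^2$. Since $\sum_{l,j}\|V_{lj}\|\le A^2n$, part (ii) follows.

**Step III: Count the active heads.** The map $\Phi$ is even in $\omega$, so $\partial_\omega\Phi(X,0)=0$. With $\zeta=\omega/\|\omega\|$, it follows that
$$
\gamma^{-1}\partial_\omega\Phi(X,\omega)[\omega]=\int_0^1\partial_\omega^2\Phi(X,t\omega)[\zeta,\zeta]\,dt .
$$
Hence $\psi\in3v\,\mathcal F_r$ when $\|\omega\|\le r$. By (D.1) and $v\le A^2n$, the direction $\xi/(3v)$ has curvature at most $-c/(\Gamma n^3)$. Steps II and III of Appendix D.2 now give the first two bounds for active heads. The third is contained in Theorem 3.1(iii). $\square$

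### D.4 Proof of Corollary 3.1

(i) The inactive heads of a layer contribute $n^{-1}(\sum_jV_j)\Phi(X,0)$. Any $D\times D$ matrix is a sum of $\lceil D/s\rceil$ matrices of rank at most $s$.

(ii) Such a point is $\sqrt2\,r$-bounded, and Lemma C.1 bounds $\Gamma$ independently of $M$ and $L$. An active head would satisfy $c(n/\Gamma^2)^{1/3}\le\|V\|\le r^2$, which fails for large $n$.

(iii) Let $\Theta^\circ$ be $\Theta$ with every $\omega_{lj}$ set to zero. Uniform attention is linear, and $\mathsf N$ and $\sigma$ are Lipschitz. So a sublayer of $\Theta^\circ$ with unit parameters $\beta_j$ has Lipschitz constant at most $1+\frac Cn\sum_j\|\beta_j\|^2$. The product of these bounds is at most $e^{CA^2}$.

At the hidden states of $\Theta$, the attention sublayers of the two networks differ by at most $\frac Cn\sum_{j\text{ active}}\|V_{lj}\|$. Telescoping over the sublayers gives
$$
|F_\Theta-F_{\Theta^\circ}|\le\frac Cn\sum_{(l,j)\text{ active}}\|V_{lj}\| .
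$$
Now use the bound on the active fraction in Theorem 3.2(i). $\square$

### D.5 Proof of Proposition 3.2

The first claim is Theorem 3.1(iii). In the merged model, $F=1+\frac1M\sum_jV_j\tanh W_j$. With $\varrho=y-F$, stationarity reads
$$
\lambda V_j=\varrho\tanh W_j,\qquad\lambda W_j=\varrho V_j\,\mathrm{sech}^2W_j .
$$
Suppose that some $W_j=0$. Then $V_j=0$, and the Hessian block of this head has eigenvalues $(\lambda\pm\varrho)/M$. Stability gives $|\varrho|\le\lambda$. The equation $\lambda^2W_k=\varrho^2\tanh W_k\,\mathrm{sech}^2W_k$ then forces $W_k=0$ for all $k$. So $\varrho=1>\lambda$, a contradiction. $\square$

## E Proofs of main results in Section 4

Let $\mathsf N=\mathrm{LN}$. Adding $\mathbf 1a^\top$ to a hidden state, with $a\in\mathbb R^{N+1}$, does not change its normalization. The added term therefore passes unchanged through all later sublayers. Differentiating in $a$ gives $p_l^\top\mathbf 1=(u^\top\mathbf 1)(F_\Theta-y)e_{N+1}$. Consequently
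$$
g(\omega):=\mathbb E\big[(F_\Theta-y)\,\phi(H,\omega)\big]\quad\text{satisfies}\quad G_1(\omega)^\top\mathbf 1=(u^\top\mathbf 1)\,g(\omega). \tag{E.1}
$$

### E.1 Proofs of Theorem 4.1 and Corollary 4.1

Write $\epsilon=\epsilon_{M,L}\le1$ and $\Lambda_0=L\log 2n$.

**Step I: Count the exceptional heads of layer 1.** Take $r^2=(n/\Lambda_0^P)^{1/(P+1)}\ge1$. Then $(r^2\Lambda_0)^P=n/r^2=M\epsilon^P$. By Theorem 3.1(i) and Lemma C.1, the number of heads in layer 1 that are not at rest is at most
$$
C(r^2\Lambda_0)^P+A^2n/r^2\le C_2M\epsilon^P .
$$
This holds at every $A$-bounded stable point, for any centers.

**Step II: Cover the patterns with centers.** Put $\delta=C_3\epsilon$, with $C_3\ge1$ chosen below. Take the constant $c$ of the theorem so small that $\delta\le1$. The ball of radius $r_0$ has a $\delta$-net with at most $(3r_0/\delta)^P\le CM$ points. The $\delta$-ball around each net point has Gaussian mass at least $c_1\delta^P$, with $c_1$ independent of $C_3$.

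By Chernoff's inequality, each of these balls contains at least $\frac12c_1C_3^PM\epsilon^P$ centers of layer 1, except with total probability at most
$$
CM\exp\big(-c_1C_3^PM\epsilon^P/8\big).
$$
Note that $M\epsilon^P=(ML^2\log 2n)^{P/(P+1)}\ge\frac12\sqrt M$. For large $C_3$, the failure probability is thus at most $e^{-\sqrt M}$, and every ball contains more than $C_2M\epsilon^P$ centers. This event depends only on the centers, and we work on it from now on.

**Step III: Bound the residual correlations.** Let $\Theta$ be an $A$-bounded stable point, and let $\|\omega^*\|\le r_0$. By Steps I and II, some head at rest in layer 1 has $\|\omega_{1j}-\omega^*\|\le2\delta+1/n$. By (E.1) and Assumption 3,
$$
\|g(\omega_{1j})\|\le\|G_1(\omega_{1j})\|_{\rm op}\le\lambda+1/n .
$$
Since $|F_\Theta-y|\le C$, the function $g$ is $C$-Lipschitz on the ball of radius $r_0+3$. Also $1/n\le C\epsilon$. Therefore
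$$
\|g(\omega^*)\|\le\lambda+C\epsilon. \tag{E.2}
$$

**Step IV: Use convexity.** Multiply every $W_O$ and every $W_2$ on the left by $I+tuu^\top$. By induction over the sublayers, no normalized state changes. Since $u^\top H_{N+1}=0$, the prediction becomes $(1+t)F_\Theta$. Stationarity at $t=0$ gives
$$
\mathbb E[(F_\Theta-y)F_\Theta]=-\frac\lambda n\sum_{l,j}\big(\|u^\top W_{O,lj}\|^2+\|u^\top W_{2,lj}\|^2\big)\le0 .
$$
By convexity of $R$ and (E.2),
$$
R(F_\Theta)-R(F^*)\le\mathbb E[(F_\Theta-y)(F_\Theta-F^*)]\le-\sum_kb_k^\top g(\omega_k^*)\le(\lambda+C\epsilon)\|F^*\|_1 .
$$
This proves Theorem 4.1.

For Corollary 4.1, let $\epsilon$ now denote the given tolerance. Choose a one-layer predictor with $R(F^*)\le R^*+\epsilon/3$, and put $\lambda_0=\epsilon/(3\|F^*\|_1+1)$. For $\lambda\le\lambda_0$, take $A$ from Proposition 3.1 and $r_0=1+\max_k\|\omega_k^*\|$. Choose $K_0$ so large that $\epsilon_{M,L}\le c$ and $C\epsilon_{M,L}\|F^*\|_1\le\epsilon/3$. Theorem 4.1 then applies to the limit of the flow, except with probability at most $e^{-n}+e^{-\sqrt M}$. $\square$

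### E.2 Proof of Theorem 4.2

Functions $\chi$ of $H$ form a Hilbert space of dimension $m$. For $\omega_1,\dots,\omega_m$, define the linear map
$$
\mathcal T\chi=\big(\mathbb E[\chi(H)\phi(H,\omega_i)]\big)_{i\le m}.
$$
By Assumption 4, every nonzero $\chi$ has $\mathbb E[\chi\,\phi(\cdot,\omega)]\ne0$ for some $\omega$. Choosing the $\omega_i$ one at a time, we can reduce the dimension of the kernel until $\mathcal T$ is injective. Thus $\det(\mathcal T^*\mathcal T)$ is an analytic function of $(\omega_1,\dots,\omega_m)$ that is not identically zero, so its zero set is null.

Almost surely, then, $\mathcal T$ is injective for every choice of $m$ among the first $M_0$ centers of layer 1. Let $\sigma_*>0$ be the smallest singular value over these finitely many choices.

At a stable point, Theorem 3.1(iii) gives $m$ of these centers with $\|G_1(\bar\omega_{1j})\|_{\rm op}\le\lambda$. By (E.1), they satisfy $\|g(\bar\omega_{1j})\|\le\sqrt D\,\lambda/|u^\top\mathbf 1|$. Applying $\mathcal T$ to $\chi=F_\Theta-\mathbb E[y\mid H]$ yields
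$$
R(F_\Theta)-R^*=\tfrac12\mathbb E\chi^2\le\frac{mD}{2\sigma_*^2(u^\top\mathbf 1)^2}\,\lambda^2 .
$$
The statement about gradient flow follows from Proposition 3.1. $\square$

### E.3 Proof of Proposition 4.1

Near $\Theta=0$, every hidden state equals $H+O(\|\Theta\|^2)$. Hence
$$
F_\Theta=\langle T(\Theta),\mathrm{LN}(H)\rangle+O(\|\Theta\|^3),
$$
where the matrix $T(\Theta)$ is quadratic in $\Theta$ and independent of $H$. The hypothesis gives $R(F_\Theta)=\frac12\mathbb Ey^2+O(\|\Theta\|^3)$. So $\nabla Q(0)=0$ and $\nabla^2Q(0)=(\lambda/n)I$. $\square$

## F Proofs of auxiliary results

### F.1 Proof of Lemma C.1

The columns of $\Phi(X,\omega)$ are convex combinations of those of $X$. Also $\|\mathsf N(Z)\|_{\rm col}\le1+\|Z\|_{\rm col}$ and $|\sigma(t)|\le C(1+|t|)$. So a sublayer with unit parameters $\beta_j$ multiplies $1+\|Z\|_{\rm col}$ by at most $1+\frac Cn\sum_j(1+\|\beta_j\|^2)$. The product over all sublayers is at most $e^{C(2+A^2)}$. This bounds the states and $|F_\Theta-y|$.

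At these states, the first two derivatives of $f$ in $Z$ are bounded by $C\|V\|(1+\|\omega\|^4)$. Those of $h$ are bounded by $C\|W_2\|(1+\|W_1\|^2)$. Let $r$ bound all $\|\omega_{lj}\|$ and $\|W_{1,lj}\|$. Since $\frac1n\sum_{l,j}(\|V_{lj}\|+\|W_{2,lj}\|)\le C$, the residual branch of sublayer $k$ has its first two derivatives bounded by a number $a_k$, where
$$
\sum_{k=1}^{2L}a_k\le C(1+r^4).
$$

Suppose that a composition of sublayers has first derivative at most $\pi$ and second derivative at most $\pi^2$. After composing with sublayer $k$, the first derivative is at most $(1+a_k)\pi$. The second is at most $a_k\pi^2+(1+a_k)\pi^2\le(1+a_k)^2\pi^2$. By induction,
$$
\Gamma\le C\prod_{k=1}^{2L}(1+a_k)^2 .
$$
This gives $\log\Gamma\le C(1+r^4)$. The choice $r=A\sqrt n$ is always allowed. It gives $a_k\le Cn^2$ for each $k$, and hence $\log\Gamma\le CL\log(2n)$. $\square$

### F.2 Proof of Lemma C.2

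Fix a real $\omega_0$ with $\|\omega_0\|\le r$, and put $\varrho=c/r$. The scores are quadratic polynomials in $\omega$. On the complex ball of radius $\varrho$ around $\omega_0$, each score changes by at most $C(r\varrho+\varrho^2)\le1/4$, if $c$ is small.

Each exponential is then multiplied by a number within $1/3$ of $1$. So each softmax denominator keeps at least $2/3$ of its modulus. Thus $\Phi(X,\cdot)$ is holomorphic on this ball and bounded by $C$, uniformly in $X$.

By Cauchy's estimates on complex lines, the Taylor polynomial of degree $k$ at $\omega_0$ has error at most $C2^{-k}$ on the ball of radius $\varrho/2$. By Cauchy's estimates again, the first two directional derivatives of the error are at most $Cr^22^{-k}$ on the ball of radius $\varrho/4$.

Let $\omega_0$ range over a $(\varrho/4)$-net of the real ball of radius $r$, with at most $(Cr^2)^P$ points. The Taylor coefficients are real matrix-valued functions of $X$. Let $\mathcal E$ be the span of all their left multiples by $D\times D$ matrices. Then
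$$
\dim\mathcal E\le D^2(Cr^2)^P(k+1)^P .
$$
For $k=\lceil C\log(r/\epsilon)\rceil$, every generator of $\mathcal F_r$ is within $\epsilon$ of $\mathcal E$. The distance to $\mathcal E$ is convex and continuous, so the same holds on all of $\mathcal F_r$. $\square$

### F.3 Proof of Lemma C.3

Apply (C.1) to the directions $t_j\xi_j$, where $\sum_{j\in\mathcal I}t_j^2=1$. If $\sum_jt_j\psi_j=0$ on the support, the right-hand side is negative. This contradicts stability and proves (a).

For (b), take $\mathcal E$ from Lemma C.2 with $\epsilon=\frac12\sqrt{\eta/\Gamma}$. Choose $\tilde\psi_j\in\mathcal E$ within $\epsilon$ of $\psi_j$. If $|\mathcal I|>\dim\mathcal E$, some unit vector $t$ has $\sum_jt_j\tilde\psi_j=0$. Then $\|\sum_jt_j\psi_j\|\le\epsilon\sqrt M$ uniformly, and (C.1) gives
$$
0\le-\eta+\Gamma\epsilon^2M/n\le-\tfrac34\eta ,
$$
a contradiction. Hence $|\mathcal I|\le\dim\mathcal E\le C(r^2\log(r\Gamma/\eta))^P$. $\square$

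### F.4 Proof of Lemma C.4

Choose unit vectors $a,b$ with $a^\top G(\omega_j)b=\|G(\omega_j)\|_{\rm op}$. In the unit direction $(-ae_1^\top,\,e_1b^\top,\,0)/\sqrt2$, the second derivative of $U_j$ is $\lambda-\|G(\omega_j)\|_{\rm op}$. This gives the first bound.

For the second, put $\nu=(W_O,W_V,0)$. The function $U_j-\frac\lambda2\|\omega-\bar\omega_j\|^2$ is homogeneous of degree two in $(W_O,W_V)$. By Euler's identity, for every $\theta$,
$$
\langle\nu,\nabla U_j(\theta)\rangle=2U_j(\theta)-\lambda\|\omega-\bar\omega_j\|^2 .
$$
Differentiating at the critical point $\theta_j$ gives
$$
\nabla^2U_j\,\nu=-2\lambda\,(0,\,0,\,\omega_j-\bar\omega_j).
$$
This vector is orthogonal to $\nu$. The matrix $\mathcal B=\nabla^2U_j+\eta I$ is positive semidefinite, so
$$
4\lambda^2\|\omega_j-\bar\omega_j\|^2\le\|\mathcal B\nu\|^2\le\|\mathcal B\|_{\rm op}\langle\nu,\mathcal B\nu\rangle=\eta\,\|\mathcal B\|_{\rm op}\|\nu\|^2 .\qquad\square
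$$

## G Assumption verification for concrete examples

**Proposition G.1.** Suppose that all tokens are orthogonal to $\mathbf 1$, and that $H_{N+1}$ is a fixed nonzero vector orthogonal to all the other tokens. Then Assumption 4 holds in each of the following cases.

a. $J=I$, the input takes finitely many values, and different inputs have different multisets of tokens.

b. There is a vector $q$ such that $Jq,\dots,J^Nq$ are linearly independent.

Case (a) covers finite vocabularies when each token encodes its position. Case (b) covers rotary encoding with $s\ge N$ and distinct angles in $(0,\pi)$, because a matrix with distinct eigenvalues has a cyclic vector.

*Proof.* Put $x_k=\mathrm{LN}(H_k)$ and $x_*=x_{N+1}$. Each $x_k$ is a positive multiple of $H_k$ and determines it. In case (a), fix any $q\ne0$. Choose $W_Q$ with $W_Qx_*=q$, and take
$$
W_K=W'+t\,\frac{qx_*^\top}{\|q\|^2\|x_*\|^2},\qquad W'x_*=0 .
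$$
For the last query, the last key has score $t$. Key $k\le N$ has score $a_k^\top x_k$, where $a_k=W'^\top J^{N+1-k}q$. In case (a), all $a_k$ equal one arbitrary vector $a\perp x_*$. In case (b), they can be chosen independently and arbitrarily in $x_*^\perp$. We have
$$
\frac{x_*^\top\phi(H,\omega)}{\|x_*\|^2}=\frac1{1+e^{-t}\Sigma},\qquad\Sigma=\sum_{k\le N}e^{a_k^\top x_k}.
$$
Let $\chi\in L^2$ be orthogonal to all one-layer predictors. Since $\Sigma$ is bounded, expanding in powers of $e^{-t}$ shows that $\chi$ is orthogonal to $\Sigma^i$ for all $i\ge0$.

(a) Exponentials with distinct exponents are linearly independent functions of $a$. So for almost every $a$, the function $\Sigma$ separates the finitely many inputs. Polynomials in $\Sigma$ then give all functions, and $\chi=0$.

(b) Fix $\mathcal I\subset\{1,\dots,N\}$, and set $a_k=0$ outside $\mathcal I$. For each $k\in\mathcal I$, apply to $\Sigma^{|\mathcal I|}$ the difference between its value at $a_k$ and its value at $a_k=0$. Only the monomial containing every index of $\mathcal I$ survives, and the result is
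$$
|\mathcal I|!\prod_{k\in\mathcal I}\big(e^{a_k^\top x_k}-1\big).
$$
So $\chi$ is orthogonal to each of these products. Summing the products over $\mathcal I$ shows that $\chi$ is orthogonal to $\exp(\sum_ka_k^\top x_k)$. These functions span an algebra that contains the constants and separates the inputs. By the Stone–Weierstrass theorem, $\chi=0$. $\square$
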